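# Sparse Networks of Cyclostationary Processes Can Imitate Dense Stationary Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Passive reconstruction of a network relies on missing links leaving a trace in the measured spectrum. With time-invariant links they do: a generic spectrum of $m$ signals requires $m(m-1)/2$ links. This article shows that with periodic links they need not, even when the measured signals are exactly stationary. Spectra are assumed rational and positive definite. Links may be non causal, and their period may depend on the spectrum. For every $\varepsilon>0$ and all large $m$, one fixed graph with degrees at most $m^{\varepsilon}$ and a vanishing fraction of latent nodes generates every such spectrum exactly from white inputs. With no latent nodes, one fixed graph with $O(\gamma^{c}m^2)$ links generates every spectrum within distance $\gamma\in[1/m,1/2]$ of the identity from cyclostationary inputs, where $c>0$ is an absolute constant. Lower bounds valid for all periods show that neither the latent nodes in the first result nor the weak coupling in the second can be removed. The proofs use blocking to exchange the node index with the time index.**

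## I. INTRODUCTION

Periodic variation is built into many networks. Inverters switch, machines rotate, and communication channels are shared on a schedule. The resulting signals are cyclostationary, and one would like to learn from recordings which components act on which.

Talukdar, Prakash, Materassi and Salapaka [1] block each signal into vectors of one period. They model the blocked signals by a Linear Dynamic Graph, whose links are transfer matrices. Before blocking, a general link of this kind is a periodically time-varying filter. They prove that the non causal Wiener filter between two nodes vanishes unless the nodes are kin. Their microgrid example then raises the question of how far a graph read from data reflects the physical connections.

The answer depends on how much the wiring constrains the data. For time-invariant links the constraint is strong, since a graph with fewer than $m(m-1)/2$ links generates only exceptional spectra. One might expect the same for periodic links whenever the data are stationary, as there is then no visible periodicity to exploit. We prove that this is false.

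1. A single graph with degrees at most $m^\varepsilon$ and at most $m^{1-c}$ latent nodes, $c=c(\varepsilon)>0$, generates **every** rational positive definite spectrum on its $m$ measured nodes, for large $m$ (Theorem 5.1). No stationary Gaussian data with such a spectrum can refute this sparse topology.
2. When **all** nodes are measured, as in [1], a single graph of link density $O(\gamma^c)$ generates every rational spectrum within distance $\gamma\in[1/m,1/2]$ of the identity (Theorem 5.2). A graph can thus lack almost all links and still impose no equality constraint on stationary data.

As in [1], links need not be causal. The period depends on the target spectrum, and the links are finely tuned. The exponents $c$ are small, so these are asymptotic limits on what can be inferred.

Section II fixes terminology. Section III introduces the network model and the bound for time-invariant links. Section IV derives a sparse factorization of arbitrary transfer matrices. Section V proves the main theorems and relates them to earlier work. Section VI gives a small example and the lower bounds, and Section VII concludes.

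Notation:

$A'$: transpose of $A$
$A^*$: adjoint of $A$, with $A^{-*}:=(A^*)^{-1}$
$\|A\|$: operator norm
$A\succ0$: $A$ is self-adjoint and $A\succeq aI$ for some $a>0$
$|s|$: number of ones in $s\in\{0,1\}^k$
$u\oplus s$: bitwise sum modulo 2

## II. DEFINITIONS

This section collects the notions needed from graphs, filters and random processes. See [3] for background on blocking.

*Definition 1 (Graphs):* Graphs are finite and directed, with no self-loops. Their edges are called links. The degree of a node is the number of links entering or leaving it. Two nodes are kin if they are linked or have a common child.

*Definition 2 (Filter Matrix):* A filter of period $T$ is a linear operator on scalar sequences that becomes time invariant when signals are blocked into vectors of $T$ consecutive samples. Its blocked $T\times T$ transfer matrix must be real rational with no poles on the unit circle. A filter matrix is a matrix of such filters. It is FIR with memory $\tau$ if the output at time $t$ depends only on the inputs at times $t-\tau,\dots,t+\tau$.

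Finitely many filters have a common period. Hence filter matrices, viewed as operators on $\ell^2$, are closed under sums, products, adjoints and bounded inverses.

*Definition 3 (Spectrum):* The spectrum $\Phi$ of a zero mean process $x$ is the operator with kernel $E[x(s)x(t)']$. All spectra in this article are assumed to be filter matrices, which we express by calling them rational.

The blocked transfer matrix of $\Phi$ is the power spectral density of the blocked process. The process is stationary if $\Phi$ has period one, and we then write $\Phi(z)$ for its spectral density. It is white with variance $\sigma^2$ if $\Phi=\sigma^2I$. The process $Ax$ has spectrum $A\Phi A^*$.

*Definition 4 (Pattern):* A pattern is a set of positions outside which a matrix is zero. Its degree is the largest number of positions in one row or column. For block matrices, positions refer to blocks.

A product of matrices with patterns of degrees $d_1$ and $d_2$ has a pattern of degree at most $d_1d_2$.

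*Lemma 2.1:* Let $A$ and $K\succ0$ be filter matrices.

(a) There is an invertible, scalar, time-invariant FIR filter $q$ such that $qA=Aq$ is FIR.

(b) $K=F^*F$ for an invertible filter matrix $F$, which can be taken FIR if $K$ is FIR. The same holds with $FF^*$ in place of $F^*F$.

(c) If $\|K-I\|<\gamma$, then $K=F^*F$ for an invertible filter matrix $F$ with $\|F-I\|<\gamma$.

*Proof:* For (a), take $q(z)=q_0(z^T)$, where $q_0$ is the least common denominator of the blocked transfer matrix. Part (b) is the spectral factorization theorem for rational and for Laurent polynomial matrices [4].

For (c), work with blocked transfer matrices and the Wiener norm, which is the sum of the norms of the Fourier coefficients. The function $K^{1/2}$ is analytic on the circle, so its Fourier partial sums $F_j$ converge to it in this norm. Thus $E_j:=F_j^{-*}KF_j^{-1}-I\to0$.

Let $[\cdot]_+$ keep the strictly causal terms and half of the constant term. For large $j$, the map $Z\mapsto[E_j-Z^*Z]_+$ is a contraction near zero. Its fixed point $Z_j$ tends to zero and satisfies $(I+Z_j)^*(I+Z_j)=I+E_j$. Since $I+Z_j$ is causal with a causal inverse, it is a minimum phase factor of a rational spectrum. Such a factor is unique up to a constant orthogonal matrix, so it is rational [4].

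Now $F=(I+Z_j)F_j$ satisfies $F^*F=K$ and tends to $K^{1/2}$. Finally, $\|K^{1/2}-I\|\le\|K-I\|<\gamma$. ■

## III. LINEAR DYNAMIC GRAPHS

The following model is Definition 16 of [1], written without blocking.

*Definition 5 (Linear Dynamic Graph):* A Linear Dynamic Graph (LDG) on a graph $G$ is a system

$$x=Hx+e. \tag{1}$$

Here $H$ is a filter matrix with $H_{ji}=0$ unless $i\to j$ is a link, and the inputs $e_j$ are mutually uncorrelated. A link may carry the zero filter. The LDG has period $T$ if $H$ and the input spectra do. It is well-posed if $I-H$ is invertible. It is topologically detectable if every input has spectrum $\succ0$.

*Definition 6 (Generation):* Let $m$ nodes of $G$ be measured and the others latent. The graph $G$ generates $\Phi$ if some well-posed, topologically detectable LDG on $G$ has spectrum $\Phi$ at the measured nodes.

The first result records what counting parameters can show.

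*Theorem 3.1:* There is a Lebesgue null set $\mathcal N$ of symmetric $m\times m$ matrices with the following property. Let $\Phi\succ0$ be stationary with $\Phi(1)\notin\mathcal N$. If $\Phi$ is generated with period $T$, with $\ell$ links and any number of latent nodes, then

$$(\ell+m)T^2\ge m(m+1)/2. \tag{2}$$

Moreover, $\ell\ge m(m-1)/2$ if the links are time invariant, or if the graph is acyclic and has no latent nodes.

*Proof:* At $z=1$ all blocked transfer matrices are real. Change coordinates in each latent block so that its input has spectral density $I_T$ there. The entry $\Phi_{ij}(1)$ is $1/T$ times the sum of the entries in block $(i,j)$ of the blocked spectral density. Hence $\Phi(1)$ is a rational function of $\ell$ link matrices and $m$ input matrices, each of size $T\times T$. If (2) fails, the image of this function is null. Let $\mathcal N$ be the union of these countably many images.

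If the links are time invariant, averaging the input spectra over time shifts leaves $\Phi$ unchanged and gives period one. If the graph is acyclic with no latent nodes, $e_j$ is uncorrelated with the parents of $j$. The links into $j$ then form the Wiener filter from these parents, which is time invariant. In both cases (2) applies with $T=1$. ■

We call $\Phi$ generic if $\Phi(1)\notin\mathcal N$. Bound (2) weakens as $T$ grows, but this alone gives no reason to expect sparse solutions. Prescribing the blocked spectrum imposes about $m^2T^2/2$ equations on about $(\ell+m)T^2$ unknowns. For a sparse graph, this system is overdetermined at every period.

## IV. SPARSE FACTORIZATION BY BLOCKING

In this section $n=2^k$ with $k\ge2$, and nodes are labeled by $u\in\{0,1\}^k$. Cut time into slots of $\tau\ge1$ samples, and group the slots into frames of $n$ slots. Label the slots of each frame by $s\in\{0,1\}^k$ along a fixed cyclic Gray code. Consecutive slots then have labels that differ in one bit, also across frames.

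Let $\Sigma$ move the sample at node $u$ and slot $s$ to node $s$ and slot $u$, keeping its frame and its position within the slot. This is an FIR filter matrix of period $n\tau$, and $\Sigma=\Sigma^*=\Sigma^{-1}$.

*Lemma 4.1:* Let $N$ be an $n\times n$ FIR filter matrix with memory $\tau$. Then $N=\Sigma M\Sigma$, where $M$ is FIR, $\|M\|=\|N\|$, and $M_{uv}=0$ unless $u$ and $v$ are equal or consecutive in the Gray code.

*Proof:* Put $M=\Sigma N\Sigma$. The first $\Sigma$ sends every sample of node $v$ to a slot labeled $v$. Then $N$ spreads it to that slot and the two adjacent slots. The second $\Sigma$ turns these slot labels into node labels. ■

As in Eklundh's transposition method [5], write $\Sigma=\Sigma_1\cdots\Sigma_k$, where $\Sigma_i$ exchanges only the bits $u_i$ and $s_i$. Each $\Sigma_i$ is unitary and has a pattern of degree two. Let $\mathsf B_n$ be the acyclic graph with layers $0,\dots,2k+1$ of $n$ nodes each, whose links follow the patterns of the $2k+1$ factors of $\Sigma M\Sigma$. This graph depends only on $n$, and its degrees are at most five.

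*Lemma 4.2:* (a) Every $n\times n$ filter matrix is the map from the first to the last layer of $\mathsf B_n$ for suitable links.

(b) Every $n\times n$ spectrum $\Psi\succ0$ is the spectrum of the last layer of an LDG on $\mathsf B_n$ whose inputs are all white with positive variance.

*Proof:* (a) Write the matrix as $Nq^{-1}$ with $N$ FIR. Apply Lemma 4.1 and include $q^{-1}$ in the first links.

(b) Choose $\sigma_1>0$ with $\Psi-\sigma_1^2I\succ0$, and choose $q$ so that $\Psi_0:=q(\Psi-\sigma_1^2I)q^*$ is FIR. For small $\sigma_2>0$ there is an FIR matrix $N$ with $NN^*=\Psi_0-k\sigma_2^2I$. Use the factors of $q^{-1}\Sigma M\Sigma$ as links, with $q^{-1}$ in the last links.

Give the inputs variance $1/(k+1)$ in layers $0,\dots,k$, variance $\sigma_2^2$ in layers $k+1,\dots,2k$, and variance $\sigma_1^2$ in the last layer. Since each $\Sigma_i$ is unitary, the last layer has spectrum

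$$q^{-1}(NN^*+k\sigma_2^2I)q^{-*}+\sigma_1^2I=\Psi. \qquad ■$$

This construction uses about $2k$ latent nodes for each measured node. To remove almost all of them, we decompose the translations of the cube. Let $X^s$ be the $n\times n$ permutation matrix of $u\mapsto u\oplus s$. The next proof interpolates parity on a central range of weights, an idea of Alman and Williams [6].

*Lemma 4.3:* For every $\beta>0$ there is $c>0$ such that the following holds for all large $k$. There are an integer $w\le k/4$ and a set $R$ of at most $n^{1-c}$ labels such that, for every $s$,

$$X^s=P_s+B_s\Gamma_sB_s'. \tag{3}$$

The columns of $B_s$ are indexed by $R$. The entries of $P_s$ and $B_s$ vanish when the row and column labels are at Hamming distance greater than $w$. The size of a Hamming ball of radius $w$, and the norms of $P_s$, $B_s$ and $\Gamma_s$, are at most $n^\beta$.

*Proof:* Choose $\delta\in(0,1/20)$ so that $\beta_0:=3\delta\log_2(4e/(3\delta))$ satisfies $\beta_0+2\delta^2<\beta$. Put $w=2\lceil\delta k\rceil+2$, so that $w\le3\delta k$ for large $k$.

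*Interpolation.* Let $X_i$ flip bit $i$, and put

$$J_s=\sum_{i:\,s_i=1}(I-X_i)/2.$$

The Walsh vector $u\mapsto(-1)^{\xi\cdot u}$ is an eigenvector of $J_s$ with eigenvalue $j=\sum_is_i\xi_i$. It is an eigenvector of $X^s$ with eigenvalue $(-1)^j$. With $a=\lfloor|s|/2\rfloor-\lceil\delta k\rceil$, define the polynomials

$$p(j)=(-1)^a\sum_{i=0}^{w-1}(-2)^i\binom{j-a}{i},\qquad f(j)=\binom{j-a}{w}.$$

On the window $\{a,\dots,a+w-1\}$ we have $p(j)=(-1)^j$ and $f(j)=0$. At all other integers, $|f(j)|\ge1$.

Both polynomials have degree at most $w$. Hence $P_s:=p(J_s)$ and $f(J_s)$ connect only labels within distance $w$. Every eigenvalue satisfies $|j-a|\le k$, so $\bigl|\binom{j-a}{i}\bigr|\le\binom{2k}{i}$ for $i\le w$. The two norms and the size of the ball are therefore at most

$$2^w\sum_{i\le w}\binom{2k}{i}\le(4ek/w)^w\le n^{\beta_0}.$$

Let $\Pi_s$ be the orthogonal projection onto the span of the Walsh vectors whose eigenvalue lies outside the window. This span is the range of $f(J_s)$. Also $f(J_s)^2\succeq\Pi_s$ and

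$$X^s-P_s=\Pi_s(X^s-P_s)\Pi_s.$$

Each diagonal entry of $\Pi_s$ equals $\operatorname{rank}(\Pi_s)/n$. By Hoeffding's inequality this is at most $\rho:=2e^{-2\delta^2k}$.

*A common set of columns.* Include each label in $R$ independently with probability $\mu=n^{-2\delta^2}$. Let $I_R$ consist of the corresponding columns of $I$.

We use the matrix Chernoff inequality [7]. If independent positive semidefinite $d\times d$ matrices have norms at most $\rho$ and their sum has mean $\mu I$, then the least eigenvalue of the sum is below $\mu/2$ with probability at most $d\,e^{-\mu/(8\rho)}$. Applied on the range of each $\Pi_s$, it gives

$$\Pi_sI_RI_R'\Pi_s\succeq(\mu/2)\Pi_s\quad\text{for all }s, \tag{4}$$

except with probability $n^2e^{-\mu/(8\rho)}$. This tends to zero, because $\mu/\rho$ grows as a positive power of $n$. By Markov's inequality, $|R|\le2\mu n$ with probability at least $1/2$. Fix $R$ with both properties, and take $c=\delta^2$.

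Put $B_s=f(J_s)I_R$. By (4), $B_sB_s'\succeq(\mu/2)\Pi_s$. Its pseudoinverse therefore satisfies $B_sB_s^+=\Pi_s$ and $\|B_s^+\|^2\le2/\mu$. Thus (3) holds with

$$\Gamma_s=B_s^+(X^s-P_s)(B_s^+)',\qquad\|\Gamma_s\|\le4n^{\beta_0+2\delta^2}\le n^\beta. \qquad ■$$

Blocking now transfers this property from translations to all matrices.

*Theorem 4.1 (Sparse Factorization):* For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n=2^k$ and some $r\le n^{1-c}$. Every filter matrix $A$ with $n\times n$ square blocks of any size $g$ can be written as

$$A=S+U\,\Xi\,V^*, \tag{5}$$

where the filter matrices $U$ and $V$ have $n\times r$ blocks. The matrices $S$, $U$ and $V$ have patterns of degree at most $n^\varepsilon$ that do not depend on $A$ or $g$. The pattern of $S$ avoids the diagonal. Furthermore,

$$\|U\|,\|V\|\le n^\varepsilon,\qquad\|S\|,\|\Xi\|\le n^\varepsilon\|A\|.$$

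*Proof:* Each label now carries $g$ signals, on which $\Sigma$ and the matrices of Lemma 4.3 act identically. Lemma 4.1 is unchanged.

First let $N$ be FIR with $\|N\|\le1$, and write $N=\Sigma M\Sigma$. Consider the permutations of samples

$$L:(u,s)\mapsto(u,s\oplus u),\qquad\mathbb X:(u,s)\mapsto(u\oplus s,s).$$

Composing them gives $\Sigma=L\mathbb XL$. The operator $L$ keeps every sample at its node, so it is a diagonal unitary filter matrix.

The operator $\mathbb X$ is multiplication by $X^s$ during slot $s$. Apply Lemma 4.3 with $\beta=\varepsilon/5$. Then $\mathbb X=P+B\Gamma B^*$, where $P,B,\Gamma$ are multiplication by $P_s,B_s,\Gamma_s$ during slot $s$. With $\tilde M=LML$, expanding $N=L\mathbb X\tilde M\mathbb XL$ gives

$$N=LP\tilde MPL+L\begin{bmatrix}B&P\tilde MB\end{bmatrix}\begin{bmatrix}\Gamma B^*\tilde MB\Gamma&\Gamma\\ \Gamma&0\end{bmatrix}\begin{bmatrix}B^*\\ B^*\tilde MP\end{bmatrix}L. \tag{6}$$

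This has the form (5), with $2|R|$ block columns in the outer factors. The patterns depend only on $w$, $R$ and the Gray code, and have degree $O(n^{2\beta})$. All norms are $O(n^{4\beta})$.

Next let $A$ be arbitrary. By scaling $S$ and $\Xi$, we may assume $\|A\|=1$. Take $q$ from Lemma 2.1(a), scaled so that $\|q^{-1}\|=1$. Truncating the impulse response of $A$ gives an FIR matrix $N_1$ with $\|A-N_1\|\le1/\|q\|\le1$. Then $N_2=(A-N_1)q$ is FIR, and

$$A=N_1+N_2q^{-1},\qquad\|N_1\|\le2,\quad\|N_2\|\le1.$$

Apply (6) to $N_1/2$ and $N_2$, add the sparse terms, and concatenate the outer factors. Multiplication by $q^{-1}$ changes no pattern and increases no norm. This gives (5) with $r=4|R|$ and the stated bounds, after decreasing $c$.

Finally, the sparse term connects only labels within distance $2w+1<k$. Let $X^{\mathbf 1}$ be the translation that complements all bits. Decompose $X^{\mathbf 1}A$ and multiply the result by $X^{\mathbf 1}$ on the left. The new sparse pattern avoids the diagonal. ■

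Smaller matrices are covered by padding with zeros and deleting the added rows and columns afterwards. It matters below that $U$ and $V$ are sparse as well as narrow.

## V. NETWORK IMITATION

We now turn (5) into networks. In the first theorem, the main task is to keep the spectrum exact although every latent node injects noise.

*Theorem 5.1 (Few Latent Nodes):* For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, some graph $G$ with $m$ measured nodes, at most $m^{1-c}$ latent nodes and all degrees at most $m^\varepsilon$ has the following properties.

(a) $G$ generates every rational $m\times m$ spectrum $\Phi\succ0$, stationary or cyclostationary, with white inputs of positive variance at all nodes.

(b) For every $m\times m$ filter matrix $H$ there are links on $G$ such that, with zero latent inputs, eliminating the latent signals leaves exactly $x=Hx+e$.

The links may be non causal, and their period depends on $\Phi$ or $H$.

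*Proof:* Apply Theorem 4.1 with $\varepsilon/3$, with $g=1$, and with $m\le n<2m$. Add zero columns to $U$ and $V$ so that $r\ge4$ is a power of two.

The latent nodes form two copies of $\mathsf B_r$ and one further layer $y$ of $r$ nodes. Besides the links inside the two copies, $G$ has the following links:

- from the measured nodes $x$ to $x$, with the pattern of $S$;
- from $x$ to the first layer of the first copy, with the pattern of $V^*$;
- from the last layer of each copy to $y$, with the identity pattern;
- from $x$ to $y$, with the product pattern of $U^*(I-S)$;
- from $y$ to $x$, with the pattern of $U$.

There are $O(r\log m)$ latent nodes, and the degrees are $O(m^{2\varepsilon/3})$. This gives the stated bounds after decreasing $c$. The links among latent nodes form no cycle.

For (b), write $H=S+U\Xi V^*$. Use the links $S$, $V^*$ and $U$, and let the first copy compute $\Xi$ and pass the result to $y$. Set the remaining links to zero. Then $y=\Xi V^*x$ and $x=Sx+Uy+e=Hx+e$.

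For (a), factor $\Phi^{-1}=F^*F$ and write $I-F=S+U\Xi V^*$. Use the links $S$, $V^*$ and $U$ again, with identity links from both copies to $y$. Let the first copy compute $(I+U^*U)\Xi$. Let the links from $x$ to $y$ be $-U^*(I-S)$.

Give the measured nodes white inputs $e$ of variance one. Give the first copy and the layer $y$ white inputs of variance $\sigma^2$. Along paths of latent nodes, these last inputs contribute to $y$ a process with spectrum $\sigma^2\Psi_1$, where $\Psi_1$ does not depend on $\sigma$. For small $\sigma>0$,

$$\Psi:=2I+U^*U-\sigma^2\Psi_1\succ0.$$

Let the second copy generate $\Psi$, by Lemma 4.2(b). The network equations reduce to

$$y=\bigl[(I+U^*U)\Xi V^*-U^*(I-S)\bigr]x+\nu,\qquad x=Sx+Uy+e.$$

Here $\nu$ is uncorrelated with $e$ and has spectrum $2I+U^*U$. Substitute for $y$ and use $U(I+U^*U)=(I+UU^*)U$. This yields

$$(I+UU^*)F\,x=e+U\nu. \tag{7}$$

The operator on the left is invertible and the latent part is acyclic, so the LDG is well-posed. The right side of (7) has spectrum

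$$I+U(2I+U^*U)U^*=(I+UU^*)^2.$$

Hence $Fx$ has spectrum $I$, and $x$ has spectrum $F^{-1}F^{-*}=\Phi$. ■

Part (b) shows that the imitation can also reproduce the response to any probing signal injected at the measured nodes.

*Note:* In part (b), causality can be obtained at the cost of a delay. Let $H$ be time invariant, causal and stable. Then $q^{-1}$ can be chosen causal, so every link looks ahead by a bounded time. Splitting each measured node into a sender and a receiver makes the graph acyclic. Assign integer levels that increase along links, with all senders at level $0$ and all receivers at level $\lambda$. Delay each link by its difference of levels times a large multiple $\tau_0$ of the period. These delays commute with the links. The links become strictly causal and stable, and they realize $z^{-\lambda\tau_0}H$.

The second theorem has no latent nodes. A small set of measured nodes, called hubs, must then relay information while their own joint statistics with all other nodes are prescribed. By Theorem 3.1, this requires feedback.

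*Theorem 5.2 (All Nodes Measured):* There are absolute constants $c,C>0$ with the following property. For every $m\ge2$ and $\gamma\in[1/m,1/2]$, some graph with $m$ measured nodes, no latent nodes and at most

$$C\gamma^cm^2$$

links generates every rational spectrum $\Phi$ with $\|\Phi-I\|\le\gamma$. The inputs are cyclostationary, the links may be non causal, and the period depends on $\Phi$.

*Proof:* Let $n$ be the power of two with $n\le1/\gamma<2n$. A complete acyclic graph generates every positive definite spectrum, by Wiener filtering each node on its predecessors. By increasing $C$, we may therefore assume that $n$ is large. Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, uniformly in $m$ and $\Phi$, and are measured in operator norm.

*Step 1: Hubs.* Take $r\le n^{1-c}$ from Theorem 4.1 with $\varepsilon=1/10$, where we may assume $c\le1/2$. Put $g=\lceil m/n\rceil\le2m/n$. Declare $h=3rg\le6mn^{-c}$ nodes to be hubs. Divide the other nodes into $n$ groups of size at most $g$. These groups are the blocks in Theorem 4.1.

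Partition $K=\Phi^{-1}=I+O(1/n)$ with the hubs last. By Lemma 2.1(c),

$$K=\mathbb F^*\mathbb F,\qquad\mathbb F=\begin{bmatrix}F&F^{-*}K_{12}\\0&F_2\end{bmatrix}=I+O(1/n),$$

where $F^*F=K_{11}$ and $F_2^*F_2=K_{22}-K_{21}K_{11}^{-1}K_{12}$. We seek a unitary $\Omega$ for which the upper left block of $\Omega\mathbb F$ is sparse.

*Step 2: A sparse replacement for $F$.* Theorem 4.1 gives

$$F=I+S_1+U_1\Xi_1V_1^*,\qquad F^{-*}=I+S_2+U_2\Xi_2V_2^*,$$

with $S_i,\Xi_i=O(n^{-0.9})$. Consequently,

$$(I+S_1)F^{-1}=I-U_1\Xi_1(F^{-*}V_1)^*,\qquad F^{-*}V_1=(I+S_2)V_1+U_2\Xi_2V_2^*V_1.$$

Define

$$Y=\begin{bmatrix}U_1&(I+S_2)V_1&U_2\end{bmatrix},\qquad\Delta=\begin{bmatrix}0&\Xi_1&\Xi_1V_1^*V_2\Xi_2^*\\0&0&0\\0&0&0\end{bmatrix}.$$

Then $(I+S_1)F^{-1}=I-Y\Delta Y^*$. The matrix $Y$ has $h$ columns and a fixed block pattern of degree $O(n^{0.2})$. Also $\|Y\|=O(n^{0.1})$ and $\|\Delta\|=O(n^{-0.9})$.

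A block of a unitary operator must be a contraction, and $I-Y\Delta Y^*$ need not be one. We damp it on the range of $Y$. Since $Y$ is sparse, this preserves sparsity. With $\eta=n^{-1/2}$, put

$$S=(I-\eta YY^*)(I+S_1).$$

This matrix has a fixed block pattern of degree $O(n^{0.5})$, and

$$SF^{-1}=I-Y\Theta Y^*,\qquad\Theta:=\eta I+\Delta-\eta Y^*Y\Delta=\eta\,(I+o(1)). \tag{8}$$

*Step 3: Unitary completion.* Since $\eta\|Y\|^2=o(1)$,

$$\Theta^{-1}+\Theta^{-*}-Y^*Y=(2/\eta)(I+o(1))\succ0.$$

Factor this as $Y_0^*Y_0$, with $Y_0$ an invertible $h\times h$ filter matrix. Define the block Householder matrix

$$\Omega=I-Z\Theta Z^*,\qquad Z=\begin{bmatrix}Y\\Y_0\end{bmatrix}.$$

Because $Z^*Z=\Theta^{-1}+\Theta^{-*}$,

$$\Omega^*\Omega=I-Z(\Theta+\Theta^*-\Theta^*Z^*Z\Theta)Z^*=I.$$

By (8), $\Omega_{11}=SF^{-1}=I+o(1)$. The off-diagonal blocks of $\Omega$ are $O(\|Y\|\sqrt\eta)=o(1)$. The operators $Y_0Y_0^*$ and $Y_0^*Y_0$ are unitarily equivalent, so $\Omega_{22}=I-Y_0\Theta Y_0^*=-I+o(1)$.

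*Step 4: The network.* Put $Q=\operatorname{diag}(I,-I)\,\Omega\,\mathbb F$. Then

$$Q^*Q=K,\qquad Q=I+o(1),$$

and the upper left block of $Q$ is $S$. Let $D$ be the diagonal filter matrix formed from the $m$ diagonal entries of $Q$. It is invertible, since $D=I+o(1)$.

Let $e_0$ be white with variance one, and set $H=I-D^{-1}Q$ and $e=D^{-1}e_0$. This is a well-posed, topologically detectable LDG. Its output $x=Q^{-1}e_0$ has spectrum $K^{-1}=\Phi$.

Every link either touches a hub or lies in the fixed pattern of $S$. The number of such positions is at most

$$2hm+O(n^{1.5}g^2)=O(m^2n^{-c})=O(\gamma^cm^2). \qquad ■$$

Filtering each node separately does not change the graph. The same graph therefore generates $D_0\Phi D_0^*$ for every invertible diagonal filter matrix $D_0$. Thus the individual spectra are arbitrary, and only the coupling must be weak. The choice $\gamma=1/m$ gives $O(m^{2-c})$ links.

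*Corollary 5.1:* (a) Let $G$ be the graph of Theorem 5.1. Suppose a test based on the measured signals rejects with probability at most $\alpha$ under every well-posed, topologically detectable Gaussian LDG on $G$. Then it rejects with probability at most $\alpha$ under every zero mean stationary Gaussian process with rational spectrum $\succ0$, whatever the record length.

(b) Let $\Phi$ be stationary and generic, with $\|\Phi-I\|\le\gamma$ and $\gamma\in[1/m,1/2]$. The sparsest time-invariant network generating $\Phi$ has $m(m-1)/2$ links. A periodic network on the same $m$ nodes generates it with at most $C\gamma^cm^2$ links.

*Proof:* A zero mean Gaussian law is determined by its spectrum, so (a) follows from Theorem 5.1. Part (b) combines Theorems 3.1 and 5.2 with the complete acyclic construction. ■

The kin property of the Wiener filter was proved for stationary networks in [2] and extended in [1]. Exact recovery under cyclostationary inputs was obtained in [8], [9] for structured time-invariant links, including trees with well separated latent nodes. Sparse plus low rank methods treat a few latent nodes under incoherence conditions [10], [11]. The networks built here are consistent with these results. For example, the hubs in Theorem 5.2 make the kin graph complete. What they show is that stationarity of the data cannot replace time invariance of the links as an assumption. In decentralized control, periodic elements have long been known to overcome some structural limits of time-invariant ones [12].

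Decompositions into a sparse and a low rank matrix are the subject of Valiant's theory of rigidity [13]. Generic scalar matrices admit none with the parameters of Theorem 4.1. Besides [6], Lemma 4.3 is related to the savings for shifts and translations in [14], [15]. Such decompositions are passed through products in [16], and a block notion of rigidity is studied in [17]. To our knowledge, the factorization of all matrices in Theorem 4.1 and the exact realizations in Theorems 5.1 and 5.2 are new.

## VI. FURTHER RESULTS

### A. A Small Example

The exchange of nodes and time already saves links in small networks, if as many latent as measured nodes are allowed. Let $m=p^2$ and let $\Phi\succ\sigma^2I$ be a constant matrix, with $\sigma>0$. Index the measured nodes by $(a,b)$ and the latent nodes by $(a,t)$, where $a,b,t\in\{0,\dots,p-1\}$. Use period $p$.

For each $t$, the $p$ latent nodes $(\cdot,t)$ together hold $m$ samples per period. Join them by a complete acyclic graph. By block Cholesky factorization, these samples can be given covariance $\Phi-\sigma^2I$, uncorrelated across $t$ and across periods. Set

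$$x_{(a,b)}(jp+t)=y_{(a,t)}(jp+b)+e_{(a,b)}(jp+t),$$

where $e$ is white with variance $\sigma^2$. Then $x$ is stationary with spectrum $\Phi$.

The network has $p^3+p\binom p2$ links. For $m=16$ this is $88$, whereas a generic $\Phi$ needs $120$ time-invariant links with any number of latent nodes. For $m=100$ the counts are $1450$ and $4950$.

### B. Bounds that Hold for Every Period

We now show that the latent nodes in Theorem 5.1 and the weak coupling in Theorem 5.2 are necessary. In both proofs, $Q$ is the real matrix $\Phi_E^{-1/2}(I-H)$, formed from the blocked input spectrum $\Phi_E$ and the blocked links at $z=1$. Its $T\times T$ block $(j,i)$ vanishes unless $i=j$ or $i\to j$ is a link. The inverse of the blocked spectral density of all nodes at $z=1$ is $Q'Q$.

*Theorem 6.1:* Let $\Phi\succ0$ be a constant matrix whose inverse has no vanishing minor. Suppose it is generated by a graph with $h$ latent nodes, in which the measured nodes have degree at most $d$. Then

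$$m<(2h+1)\bigl((d+1)^2+1\bigr).$$

*Proof:* Let $K=\Phi^{-1}$, and let $Q_o$ be the submatrix of $Q$ on the measured rows and columns. The matrix $K\otimes I_T$ is the Schur complement of the latent block of $Q'Q$. The Schur correction and the latent rows of $Q$ each contribute rank at most $hT$. Hence $K\otimes I_T-Q_o'Q_o$ has rank at most $2hT$.

Each block row of $Q_o'Q_o$ has at most $(d+1)^2$ nonzero blocks. If the stated inequality fails, any $2h+1$ block rows vanish together on some $2h+1$ block columns. The corresponding square submatrix of $K$ then has rank at most $2h$, a contradiction. ■

For $\varepsilon<1/2$, degrees at most $m^\varepsilon$ therefore require at least a constant multiple of $m^{1-2\varepsilon}$ latent nodes when $m$ is large. In particular, the exponent $c$ in Theorem 5.1 must tend to zero with $\varepsilon$.

*Theorem 6.2:* There is an absolute constant $c>0$ such that, for all $m\ge2$ and $0<\gamma\le1/2$, some constant matrix $\Phi$ with $\|\Phi-I\|\le\gamma$ has the following property. If a graph with $\ell$ links and no latent nodes generates $\Phi$, then

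$$\ell+m\ge\frac{c\,\gamma^2m^2}{\log(1/\gamma)}.$$

*Proof:* Put $\phi(t)=\sqrt{t\log(e/t)}$, which is concave on $(0,1]$. Let $\Lambda$ be symmetric with zero diagonal and independent uniform entries $\pm m^{-1/2}$ above the diagonal. For a unit vector $v$, Hoeffding's inequality gives

$$\Pr(|v'\Lambda v|\ge t)\le2e^{-mt^2/4}.$$

There are at most $(em/s)^s$ sets $J$ of $s$ nodes. For each, $\|\Lambda_{JJ}\|$ is at most twice the maximum of $|v'\Lambda v|$ over a $1/4$-net of at most $9^s$ unit vectors. A union bound therefore gives an absolute constant $C_0$ and a choice of $\Lambda$ with

$$\|\Lambda_{JJ}\|\le C_0\,\phi(|J|/m)\quad\text{for every nonempty }J.$$

Set $K=I+\gamma\Lambda/(2C_0)$ and $\Phi=K^{-1}$. Then $\|\Phi-I\|\le\gamma$ and $\|K\|\le2$.

If a graph without latent nodes generates $\Phi$, then $Q'Q=K\otimes I_T$. The block row $Q_j$ is supported on the set $J_j$ consisting of $j$ and its parents, and $\operatorname{tr}(Q_jQ_j')\le2T$. Since $\operatorname{tr}\Lambda=0$ and $\operatorname{tr}\Lambda^2=m-1$,

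$$\frac{\gamma(m-1)}{2C_0}=\frac1T\sum_j\operatorname{tr}\bigl(Q_j(\Lambda\otimes I_T)Q_j'\bigr)\le2C_0\sum_j\phi\Bigl(\frac{|J_j|}{m}\Bigr)\le2C_0m\,\phi\Bigl(\frac{\ell+m}{m^2}\Bigr).$$

Thus $t=(\ell+m)/m^2$ satisfies $t\log(e/t)\ge c_1\gamma^2$ for an absolute constant $c_1>0$. Since $t\log(e/t)\le2\sqrt t$, this gives $t\ge c_1^2\gamma^4/4$. Hence $\log(e/t)=O(\log(1/\gamma))$, and the claim follows. ■

For fixed $\gamma$ and large $m$, the least link density of a fully measured graph that generates all stationary spectra with $\|\Phi-I\|\le\gamma$ thus lies between constant multiples of $\gamma^2/\log(1/\gamma)$ and $\gamma^c$. With time-invariant links it is $1/2$ for every $\gamma$.

## VII. CONCLUSIONS

Blocking lets a periodic network trade links for time. With non causal links of unrestricted period, one graph of small degree with a vanishing fraction of latent nodes generates every rational positive definite spectrum. With all nodes measured, a graph of arbitrarily small density generates every sufficiently weakly coupled rational spectrum, once the number of nodes is large. In both cases the measured signals can be exactly stationary, so the period of the links cannot be estimated from them.

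A reconstruction that is meant to describe physical wiring therefore needs information beyond the equalities satisfied by the spectrum. Examples are a bound on the period, acyclicity with all nodes measured, or inequalities such as the one behind Theorem 6.2. The best exponents in Theorems 5.1 and 5.2 are not determined here.
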